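# The Number of Imputations Needed for Almost Sure Convergence of Data Augmentation

Claude

*Autonomous unpublished manuscript*

The data augmentation algorithm, in the form proposed by Tanner and Wong (1987), approximates a posterior density by a mixture over $m$ imputations and uses that mixture to generate the next imputations. Its authors advised letting $m$ grow with the iterations. This article asks how fast $m$ must grow if the mixtures are to converge to the posterior in $L_1$ with probability 1. The sample sizes $m_n$ are taken to be fixed in advance, nondecreasing, and unbounded. The model is assumed to have a joint density in which parameter and latent data are dependent, and the exact iteration ($m=\infty$) is assumed to converge.

The answer is a series test, evaluated along the single Markov chain obtained when $m=1$. The test is always sufficient. It is also necessary whenever $m_n$ grows faster than $\log n\,\log^*n$, where $\log^*$ is the iterated logarithm. Growth faster than $\log n$ is required in any case.

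Several sharp thresholds follow. Convergence holds exactly when $m_n$ grows faster than $\log n$ in the genetic linkage example, faster than $\log n\log\log n$ when parameter and latent data are bivariate normal, and faster than $(\log n)^2$ in Tanner and Wong's covariance matrix example. The last rate suffices for every geometrically ergodic model. A sequence of sample sizes works for all models if and only if it grows at least linearly.

KEY WORDS: Multiple imputation; Resampling; Strong law; Mixing time; Wright–Fisher model; Convergence results.

## 1. INTRODUCTION

This article studies the Monte Carlo algorithm of Tanner and Wong (1987) as they recommended running it. At iteration $n$, one (a) draws $m_n$ latent data patterns from the predictive distribution implied by the current approximation to the posterior and (b) takes the average $g_n$ of the corresponding augmented posteriors as the new approximation. Their convergence theory concerns the exact iteration and the Markov chain with $m=1$. Their practical advice is to increase $m$ as the run proceeds and to watch for the output to settle. We ask which rates of increase make it settle.

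The difficulty lies in step (a), which selects mixture components with replacement. One imputation may land in a region that the sampler is slow to leave, and its descendants may fill a sizable part of the sample before they escape. We show that this mechanism governs the answer.

Section 2 states the criterion and applies it to two simple examples. Section 3 treats geometrically ergodic models and the covariance matrix example. Section 4 identifies the rates that are safe for every model. The criterion is proved in Section 5, and Section 6 comments on practice. The rest of this section reviews earlier work.

Gelfand and Smith (1990) replaced the selection of components by independent parallel chains. Later theory has concentrated on the single chain (e.g., Rosenthal 1993; Liu, Wong, and Kong 1994). We know of no previous necessary and sufficient condition for the original algorithm.

The closest results concern particle filters, of which the algorithm is the special case with equal weights. Del Moral and Rio (2011) obtained exponential bounds that are uniform in time under uniform mixing conditions. Gerber (2025) showed, in a linear Gaussian filtering problem, that a fixed number of particles fails infinitely often and that a number of order $\log n$ is necessary and sufficient over $n$ steps. Del Moral and Gerber (2026) extended the logarithmic rate to noncompact models in which the weights confine the particles. Del Moral, Gerber, and Jasra (2026) gave time-uniform moment bounds under Lyapunov conditions. Our logarithmic threshold for the linkage example is what this literature would predict. The other thresholds show that the logarithmic rate fails without confinement, and our criterion assumes no rate of mixing. In a different setting, Kouritzin and Lê (2017) proved almost sure limit theorems for Fleming–Viot processes with stable motion and decaying resampling rates.

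Several of our tools are borrowed. The regeneration construction is that of Nummelin (1978), and the existence of the minorization it needs is related to results of Kendall and Montana (2002). The distinguished line of descent appears in Donnelly and Kurtz (1996) and in Andrieu, Doucet, and Holenstein (2010). Tracing lineages backward follows Kingman (1982). Lemma 3 is a version of the principle, developed by Harris and Roberts (2013), that almost sure behavior of one line of descent carries over to most of a population.

## 2. THE BASIC CRITERION

The observed data are fixed and omitted from the notation. The parameter $\theta$ and latent data $z$ lie in Borel subsets of Euclidean spaces and have a joint posterior density with respect to a product of $\sigma$-finite measures. Let $g_*>0$ be the marginal density of $\theta$, and let $\pi$ be the distribution of $z$. Sets of $\pi$-measure zero are ignored. We write $\|\cdot\|$ for the $L_1$ norm of a function or signed measure, so two distributions are at distance at most 2. The exact iteration is given by

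$$Tg(\theta)=\int K(\theta,\phi)g(\phi)\,d\phi,\qquad K(\theta,\phi)=\int p(\theta\mid z)p(z\mid\phi)\,dz .$$

By a *model* we mean such a joint distribution in which $\theta$ and $z$ are not independent and the following holds.

*Condition (E).* $\|T^tg-g_*\|\to0$ as $t\to\infty$, for every density $g$.

This condition holds whenever $g_*$ is the only density fixed by $T$, in particular when $K>0$. Indeed, $T$ acts on ratios $g/g_*$ as a nonnegative self-adjoint contraction of $L_2(g_*)$. Its powers therefore converge strongly, and densities with bounded ratio are dense among all densities. Uniqueness is the conclusion of Tanner and Wong's Theorem 2 under their Condition (C), which asks that $K$ be bounded, equicontinuous in $\theta$, and positive near the diagonal of a connected parameter space.

A *schedule* is a deterministic, nondecreasing, unbounded sequence of positive integers $m_n$. Starting from a density $g_0$, the algorithm draws $z_n^{(1)},\dots,z_n^{(m_n)}$ independently from $\int p(z\mid\theta)g_{n-1}(\theta)\,d\theta$ and sets

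$$g_n(\theta)=m_n^{-1}\sum_{j=1}^{m_n}p(\theta\mid z_n^{(j)}).$$

We say that the algorithm *converges* if $\|g_n-g_*\|\to0$ almost surely (a.s.).

Let $P$ be the transition kernel of the chain $z\to\theta\to z'$, which is reversible with respect to $\pi$. Let $Z_1,Z_2,\dots$ be a stationary realization of this chain. Define

$$d_t(z)=\|T^tp(\cdot\mid z)-g_*\|,\qquad \tau_\varepsilon(z)=\min\{t\ge0:d_t(z)\le\varepsilon\}.$$

Thus $\tau_\varepsilon(z)$ is the number of exact iterations needed to recover from the single imputation $z$. Since Markov operators are contractions, $d_t(z)$ decreases to 0 and

$$d_{t+1}(z)\le\|P^{t+1}(z,\cdot)-\pi\|\le d_t(z).\tag{2.1}$$

Heuristically, an imputation has about $\tau_\varepsilon$ iterations in which to spread before it is forgotten. Spreading to a fixed fraction of a sample of size $m$ in that time has a probability that is exponentially small in $m/\tau_\varepsilon$. This suggests the following condition, in which terms with $\tau_\varepsilon=0$ are zero.

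*Condition (S).* For every $\varepsilon>0$,

$$\sum_{n=1}^\infty\frac1{m_n}\exp\left\{-\frac{\varepsilon m_n}{\tau_\varepsilon(Z_n)}\right\}<\infty\quad\text{a.s.}\tag{2.2}$$

By monotonicity, nothing changes if the two occurrences of $\varepsilon$ are allowed to vary separately. Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to reach a value of at most 1.

**Theorem 1.** The following hold for every model and every schedule.

(a) $\|g_n-g_*\|\to0$ in probability. The event $\{\|g_n-g_*\|\to0\}$ has probability 0 or 1, and this probability does not depend on $g_0$.

(b) If Condition (S) holds, the algorithm converges.

(c) If the algorithm converges, then $m_n/\log n\to\infty$, and Condition (S) holds once the terms with $\tau_\varepsilon(Z_n)<8\log^*m_n$ are deleted.

(d) If

$$m_n/(\log n\,\log^*n)\to\infty,\tag{2.3}$$

then the algorithm converges if and only if Condition (S) holds.

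For the examples, it is enough to know the distribution of $\tau_\varepsilon$ under $\pi$.

**Corollary.** (i) The algorithm converges if, for every $\varepsilon>0$,

$$\sum_n m_n^{-1}E_\pi\big[e^{-\varepsilon m_n/\tau_\varepsilon};\ \tau_\varepsilon\le n\big]<\infty.\tag{2.4}$$

(ii) Let $n_l$ be positive integers with $n_{l+1}\ge2n_l$. Let $M_l\ge m_{n_l}$ be nondecreasing integers with $M_l/(\log n_l\log^*n_l)\to\infty$. The algorithm does not converge if, for some $c>0$ and $0<\varepsilon\le\frac12$,

$$\sum_l\frac{n_l}{M_l}E_\pi\big[e^{-cM_l/\tau_\varepsilon};\ \tau_\varepsilon\le M_l\big]=\infty.\tag{2.5}$$

Both results are proved in Section 5. To check (2.4), we use the bound

$$E_\pi e^{-\varepsilon m/\tau_\varepsilon}\le e^{-\varepsilon m/t}+\pi(\tau_\varepsilon>t),\qquad t>0.\tag{2.6}$$

### Linkage Example

In Tanner and Wong's linkage example, $K>0$ and the latent count takes finitely many values, so each $\tau_\varepsilon$ is bounded. By (2.4) and Theorem 1(c), the algorithm converges if and only if $m_n/\log n\to\infty$. The same is true of every uniformly ergodic model.

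### Normal Example

Let $(\theta,z)$ be standard bivariate normal with correlation $\rho$, where $0<|\rho|<1$. *The algorithm converges if and only if $m_n/(\log n\log\log n)\to\infty$.*

To see this, note that $T^tp(\cdot\mid z)$ is the $N(\rho^{2t+1}z,\,1-\rho^{4t+2})$ density. For large $t$, we have $\tau_\varepsilon(z)\le t$ when $|z|\le|\rho|^{-t}$, and $\tau_{1/2}(z)>t$ when $|z|\ge|\rho|^{-3t}$. Hence there are $a,A>0$ such that, for large $t$,

$$\pi(\tau_\varepsilon>t)\le\exp(-e^{at}),\qquad\pi(\tau_{1/2}>t)\ge\exp(-e^{At}).$$

Under the stated growth, $m_n/\log m_n$ grows faster than $\log n$. Then (2.6) with $t=a^{-1}\log m_n$ gives (2.4).

Otherwise, there is a constant $C$ such that $m_n\le M=\lceil C\log n\log\log n\rceil$ for infinitely many $n$. With $t=A^{-1}\log(\frac12\log n)$ and $n$ large,

$$\pi(t<\tau_{1/2}\le M)\ge\tfrac12n^{-1/2},\qquad M/t=O(\log n).\tag{2.7}$$

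For small $c$, we then have $e^{-cM/t}\ge n^{-1/4}$. Along a sparse sequence of such $n$, the terms of (2.5) tend to infinity.

## 3. GEOMETRIC ERGODICITY AND THE COVARIANCE MATRIX EXAMPLE

Call a model *geometrically ergodic* if $E_\pi d_t\le C\lambda^t$ for some $C<\infty$ and $\lambda<1$. The worst case within this class is attained by the example in Section 3 of Tanner and Wong, which uses the data of Murray (1977).

That example has 12 observations from a centered bivariate normal distribution with covariance matrix $\Sigma$ and prior $|\Sigma|^{-3/2}$. Four observations are the points $(\pm1,\pm1)$. Four have first coordinates $a=(2,2,-2,-2)$ and missing second coordinates $x$. The last four have second coordinates $a$ and missing first coordinates $x'$. The latent data are $z=(x,x')$.

**Theorem 2.** If $m_n/(\log n)^2\to\infty$, the algorithm converges for every geometrically ergodic model. The covariance matrix example is geometrically ergodic, and for it the algorithm converges only if $m_n/(\log n)^2\to\infty$.

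*Proof.* Markov's inequality gives $\pi(\tau_\varepsilon>t)\le C\lambda^t/\varepsilon$. The first assertion follows from (2.4) and (2.6) with $t=\lceil\sqrt{m_n}\rceil$.

In the example, let $S$ be the matrix of sums of squares and products of the completed data. Then $S_{11}=20+|x'|^2$ and $S_{22}=20+|x|^2$. Put $S_{22\cdot1}=S_{22}-S_{12}^2/S_{11}$. Given $z$, the matrix $\Sigma$ is inverted Wishart with 12 degrees of freedom. One step of $P$ therefore generates

$$\sigma^2\sim S_{22\cdot1}/\chi^2_{12},\qquad\beta\sim N(S_{12}/S_{11},\,\sigma^2/S_{11}),\qquad x_{\rm new}\sim N(\beta a,\,\sigma^2I).$$

Since $S_{11}\ge20$,

$$E|x_{\rm new}|^2=\frac{16S_{12}^2}{S_{11}^2}+\Big(\frac{16}{S_{11}}+4\Big)\frac{S_{22\cdot1}}{10}\le0.8\,S_{22}.$$

By symmetry, $V=\operatorname{tr}S$ satisfies $PV\le0.8V+40$. The sublevel sets of $V$ are compact, and the transition density is bounded away from zero on compact sets. The drift theorem (Meyn and Tweedie 1993, theorem 15.0.1) then gives $\pi(V)<\infty$ and $\|P^t(z,\cdot)-\pi\|\le CV(z)\lambda^t$ with $\lambda<1$. So the model is geometrically ergodic.

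Next, let $R$ be the squared length of the component of $x$ orthogonal to $a$. The quantity $S_{22\cdot1}$ is a residual sum of squares, and fitting the first two groups of observations separately shows that $S_{22\cdot1}\ge4+R$. Along the chain, therefore,

$$R_{t+1}\ge(4+R_t)\xi_{t+1},$$

where the $\xi_t$ are independent, each a ratio of independent $\chi^2_3$ and $\chi^2_{12}$ variables.

Fix $A>1+|E\log\xi_1|$. By the law of large numbers, $P^{t+1}(z,\{R>e^t\})\to1$ uniformly over starting points with $R>e^{At}$. Since $\pi(R>e^t)\to0$, (2.1) shows that these points have $\tau_{1/2}>t$ when $t$ is large. By stationarity, $\pi(R>u)\ge\Pr(4\xi_1>u)$, which is of order $u^{-6}$. Thus $\pi(\tau_{1/2}>t)\ge e^{-7At}$ for large $t$.

If $m_n\le M=\lceil C'(\log n)^2\rceil$ infinitely often, then (2.7) holds with $t=(\log n)/(14A)$, and (2.5) follows as before. ∎

## 4. SCHEDULES THAT WORK FOR EVERY MODEL

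When $\sum1/m_n=\infty$, any given generation eventually has only one member with surviving descendants. One might therefore expect that $\sum1/m_n<\infty$ is needed to handle arbitrarily slow mixing. In fact, linear growth is the exact requirement.

**Theorem 3.** (a) A schedule makes the algorithm converge for every model if and only if $\liminf m_n/n>0$. This remains true if only models on $\Theta=\mathbb R$ satisfying Tanner and Wong's Condition (C) are considered.

(b) For a given model and $m_n=\lceil n^\alpha\rceil$ with $0<\alpha<1$, the algorithm converges if and only if $E_\pi\tau_\varepsilon^{(1-\alpha)/\alpha}<\infty$ for every $\varepsilon>0$.

*Proof.* (a) If $m_n\ge\kappa n$ for all $n$, then for every $\tau\ge1$,

$$\sum_{n\ge\tau}m_n^{-1}e^{-\varepsilon m_n/\tau}\le\frac1{\kappa\tau}\sum_{n\ge1}e^{-\varepsilon\kappa n/\tau}\le\frac1{\varepsilon\kappa^2}.$$

Hence (2.4) holds.

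Suppose instead that $\liminf m_n/n=0$. Choose $n_1\ge4$ and $n_{l+1}\ge4n_l$ with $m_{n_l}\le2^{-l}n_l$. The integers $h_l=\lceil2^{-l}n_l\rceil$ increase and satisfy $h_l\ge\sqrt{n_l}$. Let $z$ take the value $l\ge1$ with probability $2^{-l}$, and put

$$p(\theta\mid l)=(1-h_l^{-1})\varphi(\theta-x_l)+h_l^{-1}\varphi(\theta),$$

where $\varphi$ is the standard normal density. Each $K(\cdot,\phi)$ is a mixture of translates of $\varphi$, so Conditions (C) and (E) hold.

Let $\zeta_l=\int\varphi(\theta-x_l)\{1-p(l\mid\theta)\}\,d\theta$. The integrand is at most $\varphi(\theta-x_l)$, and it is also at most $2^{l+1}\sum_{j\ne l}2^{-j}p(\theta\mid j)$. If $x_l$ is at distance at least $2\Delta_l$ from 0 and from the other $x_j$, it follows that

$$\zeta_l\le(1+2^{l+1})\Pr\{|N(0,1)|>\Delta_l\}.$$

Space the $x_l$ so widely that $\zeta_l\le h_l^{-2}$.

From state $l$, the chain draws $\theta$ from $\varphi$ with probability $1/h_l$. Otherwise it returns to $l$, except with probability $\zeta_l$. As $l\to\infty$, it thus stays at $l$ for $h_l+1$ steps with probability at least $e^{-1}-o(1)$. It makes a draw from $\varphi$ within $3h_l/2$ steps with probability at least $1-e^{-3/2}-o(1)$. By (2.1) and Condition (E) applied to $\varphi$,

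$$d_{h_l}(l)\ge2e^{-1}-o(1),\qquad d_{2h_l}(l)\le2e^{-3/2}+o(1).$$

So $h_l<\tau_{1/2}(l)\le2h_l$ for large $l$. With $M_l=2h_l$, the terms of (2.5) are eventually at least $e^{-2c}/4$.

(b) Comparison with an integral gives $\sum_nn^{-\alpha}e^{-\varepsilon n^\alpha/\tau}\le C\tau^{(1-\alpha)/\alpha}$, so the moment condition implies (2.4). Conversely, suppose that the moment is infinite for some $\varepsilon$, which we may take to be at most $\frac12$. Put $n_l=2^l$ and $M_l=m_{n_l}$. For large $\tau$, the first $l$ with $M_l\ge\tau$ has $M_l\le2\tau$, and $n_l/M_l$ is of order $\tau^{(1-\alpha)/\alpha}$. Hence (2.5) holds. ∎

## 5. THEORETICAL DEVELOPMENT

We now prove Theorem 1 and its corollary. The law of a run started from any $g_0$ is absolutely continuous with respect to the law of a run started from $g_*$. It therefore suffices to treat $g_0=g_*$, as we do throughout.

Let $\eta_n$ be the empirical distribution of the imputations at iteration $n$, and let $\mathcal F_n=\sigma(\eta_1,\dots,\eta_n)$. Given $\mathcal F_n$, the next imputations are independent draws from $\eta_nP$. We have $E\eta_n=\pi$ and

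$$\|\eta_nP-\pi\|\le\|g_n-g_*\|.\tag{5.1}$$

Convexity of the norm gives $d_{s+t}\le P^sd_t$. Since $d_t\le2$, it follows that

$$\tau_\varepsilon(z)>s+t\quad\text{implies}\quad P^s(z,\{\tau_{\varepsilon/2}>t\})\ge\varepsilon/4.\tag{5.2}$$

For $0\le f\le1$, the sequence $\eta_iP^{n-i}f$ is a martingale in $i\le n$. Its increments are centered averages of conditionally independent variables with values in $[0,1]$. The exponential bound of Hoeffding (1963) thus gives, for $k<n$ and $x>0$,

$$\Pr\{\eta_n(f)-\eta_kP^{n-k}f>x\mid\mathcal F_k\}\le\exp\{-2x^2m_k/(n-k)\}.\tag{5.3}$$

Two variants of the Borel–Cantelli lemma will be used.

**(B1)** If $\sum\Pr(A_n\mid\mathcal F_n)<\infty$ a.s., then a.s. only finitely many $A_n$ occur. The events need not be adapted: the expected number that occur while the partial sum is at most $C$ is itself at most $C$.

**(B2)** Suppose that $A_n$ is determined by $Z_n$ and that $\Pr(D_n\mid Z_n,Z_{n+1},\dots)\ge c$ on $A_n$ for all large $n$. Then $\Pr(D_n\text{ infinitely often})\ge c\Pr(A_n\text{ infinitely often})$. Indeed, splitting according to the last $A_n$ that occurs gives $\Pr(\bigcup_{n=N}^{N'}D_n)\ge c\Pr(\bigcup_{n=N}^{N'}A_n)$.

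The first lemma reduces convergence in norm to convergence on sets.

**Lemma 1.** If $\eta_n(A)\to\pi(A)$ a.s. for each measurable set $A$, then $\|g_n-g_*\|\to0$ a.s. The same holds for convergence in probability.

*Proof.* Fix $\delta>0$. Since $L_1$ is separable, the latent space has a partition $A_0,\dots,A_k$ such that $\pi(A_0)\le\delta$ and $\{p(\cdot\mid z):z\in A_j\}$ has diameter at most $\delta$ for $j\ge1$. Then $\|g_n-g_*\|\le4\delta+\sum_{j=0}^k|\eta_n(A_j)-\pi(A_j)|$. ∎

*Proof of Theorem 1(a).* For fixed $L$, (5.3) shows that $\eta_n(A)-\eta_{n-L}P^L(A)\to0$ in probability. Also $E|\eta_{n-L}P^L(A)-\pi(A)|\le E_\pi d_{L-1}$, which is small for large $L$. Lemma 1 gives convergence in probability.

Let $\Lambda=\limsup_k\|g_k-g_*\|$, and let $\lambda_n$ be its mean for a run in which $g_n$ is replaced by $g_*$. Couple the two runs so that each pair of imputations at iteration $n+1$ differs with probability at most $\frac12\|g_n-g_*\|$. Mark the pairs that differ, and all their descendants. Thereafter, select the same mixture components in both runs and keep unmarked pairs equal. The marked fraction is a bounded martingale, and twice this fraction bounds the distance between the two mixtures. Hence

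$$|E(\Lambda\mid\mathcal F_n)-\lambda_n|\le\|g_n-g_*\|.$$

Now $E(\Lambda\mid\mathcal F_n)\to\Lambda$ a.s. If $\Pr(\Lambda=0)>0$, it follows that $\lambda_n\to0$. Then $E\Lambda\le\lambda_n+E\|g_n-g_*\|\to0$. ∎

A schedule may have large jumps. To smooth them, put

$$r_0=0,\qquad r_n=\min(m_n,\,r_{n-1}+1),\qquad\mathcal N=\{n:m_n\le2r_n\}.$$

The sequence $r_n$ is unbounded, has increments 0 or 1, and satisfies $r_n\le\min(m_n,n)$.

**Lemma 2.** Suppose that $\sum_{n\in\mathcal N}m_n^{-1}1\{\tau_\varepsilon(Z_n)>m_n/4\}<\infty$ a.s. for every $\varepsilon>0$. Then, for every $\varepsilon>0$, almost surely $\tau_\varepsilon(Z_n)\le r_n$ for all large $n$, and

$$\sum_{n:\,r_n<m_n}r_n^{-1}\exp\{-\varepsilon r_n/\tau_\varepsilon(Z_n)\}<\infty .$$

*Proof.* If $r_k=m_k$ for infinitely many $k$ (case 1), let $k=k(n)$ be the last such index not exceeding $n$. Otherwise (case 2), let $k=n$. In both cases $k\to\infty$ and $r_n=r_k+n-k$. Put $I_n=\{i:k-r_k/2<i\le k\}$ and $t_n=\lfloor r_k/2\rfloor$. Then $n-i+t_n\le r_n$ for $i\in I_n$.

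Let $D_n$ be the event that $\tau_{\varepsilon/2}(Z_i)>t_n$ for at least a fraction $\varepsilon/8$ of the $i\in I_n$. On $\{\tau_\varepsilon(Z_n)>r_n\}$, reversibility and (5.2) show that the expected fraction, given $Z_n,Z_{n+1},\dots$, is at least $\varepsilon/4$. So $D_n$ has conditional probability at least $\varepsilon/8$. By (B2), the first assertion follows if $D_n$ occurs only finitely often.

In case 1, each $i\in I_n$ has $m_i\le r_k\le2r_i$, so $i\in\mathcal N$. Also $t_n\ge m_i/4$ for large $n$. On $D_n$, the indices in $I_n$ therefore contribute at least $\varepsilon/16$ to the assumed series for $\varepsilon/2$, which can happen only finitely often.

In case 2, $r_n\sim n$. On $D_n$, at least $\varepsilon r_n/16$ of $Z_1,\dots,Z_n$ have $\tau_{\varepsilon/2}>t_n$. Since $t_n\to\infty$, the ergodic theorem excludes this for large $n$.

For the second assertion, note that $r_n<m_n$ implies $r_n=r_{n-1}+1$. The values $r_n$ in the sum are therefore distinct. The terms with $\tau_\varepsilon(Z_n)\le r_n$ have total expectation at most

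$$E_\pi\Big[\sum_{r\ge1}\tau_\varepsilon^{-1}e^{-\varepsilon r/\tau_\varepsilon};\ \tau_\varepsilon\ge1\Big]\le1/\varepsilon,$$

and the other terms are finite in number. ∎

The hypothesis is trivial for $m_n=n^2$, for which $r_n=n$. Thus, in every model,

$$\tau_\varepsilon(Z_n)\le n\quad\text{for all large }n\text{, a.s.}\tag{5.4}$$

The next lemma passes from the single chain to the whole sample.

**Lemma 3.** For $v$ in a countable set, let $B_v$ be measurable sets, let $0\le a_v\le1$, and let $1\le j_v\le k_v$ be integers, with only finitely many $j_v$ below any bound. If $\sum_va_v1\{Z_{k_v}\in B_v\}<\infty$ a.s., then for every $\delta>0$,

$$\sum_va_v1\Big\{\max_{j_v\le i\le k_v}\eta_iP^{k_v-i}(B_v)>\delta\Big\}<\infty\quad\text{a.s.}$$

*Proof.* Retain each $v$ with probability $a_v$, independently of everything else. For almost every retained set, a.s. only finitely many retained $v$ have $Z_{k_v}\in B_v$. Fix such a set. Let $h_i(z)$ be the probability, given $Z_i=z$, that $Z_{k_v}\in B_v$ for some retained $v$ with $k_v\ge i$.

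Then $h_i\ge Ph_{i+1}$ and $\pi(h_i)\to0$. So $\eta_i(h_i)$ is a nonnegative supermartingale that tends to 0 a.s. Since $h_i\ge P^{k_v-i}1_{B_v}$ for retained $v$ and $i\le k_v$, only finitely many retained $v$ have a nonzero indicator in the displayed sum. The second Borel–Cantelli lemma, applied to the retentions with the run held fixed, gives the result. ∎

We also need a substitute for $d_t$ that is nearly preserved in expectation.

**Lemma 4.** There are functions $1=u_0\ge u_1\ge\dots\ge0$, a summable sequence $\gamma_t\ge0$, and a sequence $\beta_t\downarrow0$ such that

(i) $P^su_t\le u_{t+s}+\gamma_t+\dots+\gamma_{t+s-1}$;

(ii) $\|P^{t+s}(z,\cdot)-\pi\|\le2u_t(z)+\beta_s$;

(iii) for each $\delta>0$ and all large even $t$, $u_t\le\delta+1\{\tau_\delta>t/2\}$.

*Proof.* Put $f_z=\min\{1,p(\cdot\mid z)/g_*\}$, a nonzero element of $L_2(g_*)$. By Bayes's theorem, $P(z,dz')\ge\langle f_z,f_{z'}\rangle\pi(dz')$. Cover $L_2(g_*)\setminus\{0\}$ by countably many balls, each with a center $f$ and radius $\|f\|_2/4$. For one of them, the set $G$ of $z$ with $f_z$ in the ball has $\pi(G)>0$. Inner products within that ball are at least $\frac7{16}\|f\|_2^2$. Thus, with $\nu=\pi(\cdot\mid G)$ and some $\kappa\in(0,1]$, the kernel

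$$Q(z,\cdot)=P(z,\cdot)-\kappa1_G(z)\nu$$

is nonnegative. Define $u_t=Q^t1$, $\gamma_t=\nu(u_t)$, and $\beta_t=\|\nu P^t-\pi\|$.

The identity $Pu_t=u_{t+1}+\kappa\gamma_t1_G$ gives (i). Integrating it against $\pi$ and summing gives $\kappa\pi(G)\sum\gamma_t\le1$. The measure $P^t(z,\cdot)-Q^t(z,\cdot)$ is a mixture of the measures $\nu P^j$ with total mass $1-u_t(z)$, which gives (ii).

The limit $u$ of the $u_t$ satisfies $Pu=u$, so it is constant. Since $\nu(u)=0$, it is zero, and hence $\pi(u_t)\to0$. Finally, by (2.1),

$$u_t\le P^{t/2+1}u_{t/2-1}\le\pi(u_{t/2-1})+\tfrac12d_{t/2},$$

which gives (iii). ∎

*Proof of Theorem 1(b).* Because $\theta$ and $z$ are dependent, $\pi(\tau_\varepsilon\ge1)>0$ for all small $\varepsilon$. By the ergodic theorem, a positive fraction of the first $n$ terms of (2.2) are then at least $m_n^{-1}e^{-\varepsilon m_n}$. So Condition (S) implies $m_n/\log n\to\infty$. It also implies the hypothesis of Lemma 2, and hence it holds with $r_n$ in place of $m_n$.

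Fix $\delta\in(0,1)$ and put $c=\delta^2/4$. Choose a power of two $L\ge2$ such that $\sum_{t\ge L}\gamma_t\le\delta/3$, $\beta_L\le\delta$, and Lemma 4(iii) holds for even $t\ge L$. We follow the run through a hierarchy of time scales and charge any large error to the coarsest scale at which it can be foreseen.

*Step 1: The hierarchy.* A *node* is a pair $v=(t,b)$, where $t\in\{L,2L,4L,\dots\}$, $b$ is a multiple of $t$, and $r_b\ge10t$. For $b-5t\le i\le b$, we have

$$m_i\ge r_i\ge r_b/2,\qquad i\ge b/2.\tag{5.5}$$

Let $b'$ be whichever of $b$ and $b-t$ is a multiple of $2t$. If $v'=(2t,b')$ is a node, it is the *parent* of $v$. Otherwise $v$ is a *root*, and then $r_b<21t$. A node has at most $2^l$ descendants $l$ levels below it, each of the form $(2^{-l}t,b'')$ with $b''\ge b$. Every node has finitely many descendants and ancestors. Put

$$a_v=e^{-cr_b/t},\qquad B_v=\{\tau_\delta>t/2\}.$$

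*Step 2: Checkpoints.* For each node, choose an integer $k_v$ uniformly from $(b-2t,\,b-t]$, independently of the chain. For given $k$ and $t$, at most one of these intervals contains $k$. Conditionally on the chain, the mean of $\sum_va_v1\{Z_{k_v}\in B_v\}$ is therefore at most

$$\sum_k\ \sum_{t<2\tau_\delta(Z_k)}t^{-1}e^{-cr_k/t}\le C\sum_kr_k^{-1}\exp\Big\{-\frac{cr_k}{4\tau_\delta(Z_k)}\Big\}<\infty .$$

Here we used that $\sum_t(r/t)e^{-cr/(2t)}$, taken over powers of two, is bounded in $r$. By Fubini's theorem, we can fix deterministic $k_v$ for which $\sum_va_v1\{Z_{k_v}\in B_v\}<\infty$ a.s.

Put $j_v=k_{v'}$ if $v$ has a parent $v'$, and $j_v=k_v$ if $v$ is a root. Then $b-5t<j_v\le k_v\le b-t$.

*Step 3: Comparison of successive scales.* For $j_v\le i\le k_v$, define

$$H_v(i)=\eta_iP^{k_v-i}u_{b-k_v},\qquad X_v=H_v(k_v),\qquad Y_v=X_v-H_v(j_v).$$

If $v$ has a parent, then Lemma 4(i) and $b'\le b$ give

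$$H_v(j_v)\le X_{v'}+\Gamma_t,\qquad\text{where }\Gamma_t=\sum_{t\le s<5t}\gamma_s.\tag{5.6}$$

Each $s$ occurs in at most three of these sums, so $\Gamma_L+\Gamma_{2L}+\Gamma_{4L}+\dots\le\delta$.

For given $i$, only $O(\log i)$ nodes have $j_v<i\le k_v$. By (5.3) and $m_i/\log i\to\infty$, a.s. only finitely many nodes have an increment $H_v(i)-H_v(i-1)$ exceeding $\delta$.

*Step 4: Active nodes.* Call $v$ *active* if $H_v(i)>2\delta$ for some $i$, and let $\sigma_v$ be the first such $i$. Since $u_{b-k_v}\le u_t\le\delta+1_{B_v}$, Lemma 3 gives

$$\sum_{v\text{ active}}a_v<\infty\quad\text{a.s.}\tag{5.7}$$

Roots have $a_v\ge e^{-21c}$, so only finitely many roots are active.

Call an active node $v$ *bad* if $X_v-H_v(\sigma_v)>\delta$, or if $Y_w>2^{-l/4}\delta$ for some descendant $w$ lying $l\ge1$ levels below it. Every such $w$ has $j_w\ge k_v\ge\sigma_v$. By (5.3) and (5.5), on $\{\sigma_v=i\}$,

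$$\Pr(v\text{ is bad}\mid\mathcal F_i)\le\sum_{l\ge0}2^l\exp(-c\,2^{l/2}r_b/t)\le Ca_v,$$

where $C$ depends only on $\delta$ because $r_b/t\ge10$. Apply (B1) to the events that some bad node has $\sigma_v=i$. By (5.7), a.s. only finitely many nodes are bad.

*Step 5: Conclusion.* Consider a bottom node $w=(L,b)$. For large $b$, neither $w$ nor any of its ancestors is among the finitely many exceptions in Steps 3 and 4. If none of these nodes is active, then $X_w\le2\delta$.

Otherwise, let $v$ be the highest active one. It has an inactive parent, so $H_v(j_v)\le3\delta$ by (5.6). The bound on increments then gives $H_v(\sigma_v)\le3\delta$. Since $v$ is not bad, applying (5.6) along the path from $v$ down to $w$ yields

$$X_w\le3\delta+\delta\sum_{l\ge0}2^{-l/4}+\delta\le11\delta.$$

For large $n$, choose $w=(L,b)$ with $L\le n-b<2L$, and put $k=k_w$. Lemma 4(ii) gives

$$\|\eta_kP^{n-k}-\pi\|\le2X_w+\delta\le23\delta.$$

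Since $n-k<4L$, (5.3) shows that for each set $A$, a.s. $|\eta_n(A)-\eta_kP^{n-k}(A)|\le\delta$ for all large $n$. Thus $\limsup|\eta_n(A)-\pi(A)|\le24\delta$ a.s. As $\delta$ is arbitrary, Lemma 1 completes the proof. ∎

For the converse, we place the single chain inside the run. The imputations at iteration $n$ form *generation* $n$. Let its first member be $Z_n$, with parent $Z_{n-1}$. Every other member chooses a parent uniformly from generation $n-1$ and takes an independent $P$ step from it. In generation 1, the other members are independent draws from $\pi$. The choices of parents are independent of $(Z_n)$.

This construction gives $(\eta_n)$ the correct law. Suppose inductively that, given $\mathcal F_n$, the variable $Z_n$ has distribution $\eta_n$. Then, given $\mathcal F_n$, all members of generation $n+1$ are independent draws from $\eta_nP$. By exchangeability, $Z_{n+1}$ has distribution $\eta_{n+1}$ given $\mathcal F_{n+1}$.

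Let $F(n,t)$ be the fraction of generation $n$ descended from $Z_{n-t}$. It depends only on the choices of parents made in generations $n-t+1,\dots,n$.

**Lemma 5.** For each $\varepsilon>0$ there is a $\delta>0$ such that, whenever $t<n$, $m_n\ge2$, and $2\log^*m_n\le t\le m_n/4$,

$$\Pr\{F(n,t)\ge\delta\}\ge\delta\,e^{-\varepsilon m_n/t}.$$

*Proof.* Write $m=m_n$ and $F=F(n,t)$. Let $0<\kappa\le\frac12$, $p=\lceil\kappa m/t\rceil$, and $q_0=p+1$, so that $\kappa m\le q_0t\le m$. Sample $p$ members of generation $n$ with replacement, and trace their lineages backward together with that of $Z_n$. Then $EF^p$ is the probability that these at most $q_0$ lineages merge into one within $t$ generations.

In each generation, reveal the parents one at a time, beginning with the distinguished lineage. Once $q$ distinct parents have appeared, each further lineage adds a new one with probability at most $1-q/m$. The excess of the number of lineages over $q$ is therefore stochastically dominated by binomial thinning with retention probability $1-q/m$. Starting from at most $q'\ge q$ lineages, the probability that at most $q$ remain after $s$ generations is thus at least

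$$\{1-(1-q/m)^s\}^{q'-q}\ge\Big(\frac{qs}{2m}\Big)^{q'-q},\qquad\text{provided }qs\le m.\tag{5.8}$$

Let $b_0=1$, $b_j=\exp(b_{j-1})$, and $J=\log^*m$. For $1\le j\le J$, put

$$q_j=\lceil q_0/(2^jb_j)\rceil,\qquad s_j=\lceil2^{-j-1}t\rceil.$$

Then $q_J=1$, $\sum s_j\le t/2+J\le t$, and $q_js_j\le m$. Moreover, the differences $q_{j-1}-q_j$ sum to $p$ and satisfy $q_{j-1}-q_j\le q_0/(2^{j-1}b_{j-1})$. Using (5.8) in $J$ successive stages,

$$EF^p\ge\prod_{j=1}^J\Big(\frac{\kappa}{4\cdot4^jb_j}\Big)^{q_{j-1}-q_j}\ge\Big(\frac\kappa4\Big)^p\exp\Big\{-q_0\sum_{j\ge1}\frac{j\log4+b_{j-1}}{2^{j-1}b_{j-1}}\Big\}.$$

The last sum is at most $2+4\log4<8$, and $q_0\le2p$. Hence $EF^p\ge(2\delta)^p$ with $\delta=e^{-18}\kappa/2$. Since $F\le1$,

$$\Pr(F\ge\delta)\ge(2\delta)^p-\delta^p\ge\delta^p\ge\delta\exp\{-\kappa\log(1/\delta)\,m/t\}.$$

Choose $\kappa$ so small that $\kappa\log(1/\delta)\le\varepsilon$. ∎

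*Proof of Theorem 1(c).* Assume that the algorithm converges. Choose $0\le f\le1$ such that $h(z)=\int f(\theta)p(\theta\mid z)\,d\theta$ has variance $\omega>0$ under $\pi$. Then $\eta_n(h)=\int fg_n\to\pi(h)$ a.s.

Put $\mu=\eta_{n-1}P$ and fix $0<\kappa<1$. The distribution $\{1+\kappa(h-\mu(h))\}\mu$ is bounded by $e^\kappa\mu$, and by (5.1) the mean of $h$ under it tends to $\pi(h)+\kappa\omega$. Chebyshev's inequality under this distribution shows that, for all large $n$,

$$\Pr\{\eta_n(h)>\pi(h)+\kappa\omega/2\mid\mathcal F_{n-1}\}\ge\tfrac12e^{-\kappa m_n}.$$

Lévy's conditional Borel–Cantelli lemma forces $\sum e^{-\kappa m_n}<\infty$. Since $m_n$ is nondecreasing and $\kappa$ is arbitrary, $m_n/\log n\to\infty$.

Now fix $\varepsilon$, and call $n$ *eligible* if $n\in\mathcal N$ and $\tau_\varepsilon(Z_n)\ge8\log^*m_n$. Suppose that the eligible terms of (2.2) have an infinite sum with positive probability. We derive a contradiction, ignoring finitely many small $n$. For eligible $n$, put

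$$t_n=\lfloor\min\{\tau_\varepsilon(Z_n),r_n\}/4\rfloor.$$

Then $t_n$ meets the conditions of Lemma 5, and $m_n/t_n\le8m_n/\tau_\varepsilon(Z_n)+16$. That lemma, applied with $\varepsilon/8$, provides a $\delta>0$ such that

$$\Pr\{F(n,t_n)\ge\delta\mid Z_1,Z_2,\dots\}\ge\delta e^{-2\varepsilon}\exp\{-\varepsilon m_n/\tau_\varepsilon(Z_n)\}.\tag{5.9}$$

Divide time into blocks $[n_l,n_{l+1})$, where $n_1=1$ and $n_{l+1}=n_l+r_{n_l}$. In each block that contains an eligible $n$, select one that maximizes the last exponential in (5.9). The sum of $1/m_n$ over a block is at most 1. So the selected exponentials have an infinite sum whenever the eligible terms do.

For $n$ in block $l$, we have $r_n\le4r_{n_{l-1}}$, so $(n-t_n,n]$ lies within blocks $l-1$ and $l$. Given the chain, the events in (5.9) selected from even blocks are therefore independent, as are those from odd blocks. Consequently, with positive probability, the event

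$$A_n=\{n\text{ is eligible and }F(n,t_n)\ge\delta\}$$

occurs infinitely often.

Choose $L$ so that $B=\{\tau_{\varepsilon/2}>L\}$ has $\pi(B)\le\delta\varepsilon/16$. Condition on all the choices of parents. The chain keeps its law, and $A_n$ is now determined by $Z_n$. Consider a member of generation $n$ whose lineage joins the distinguished one $s\le t_n$ generations back. By reversibility, its distribution given $Z_n,Z_{n+1},\dots$ is $P^{2s}(Z_n,\cdot)$.

On $A_n$, such members make up a fraction of at least $\delta$, and for large $n$ we have $\tau_\varepsilon(Z_n)>2s+1+L$. By (5.2), the conditional mean of $\eta_nP(B)$ is at least $\delta\varepsilon/4$. So $\eta_nP(B)\ge\delta\varepsilon/8$ with conditional probability at least $\delta\varepsilon/8$. By (B2) and (5.1), with positive probability $\|g_n-g_*\|\ge\delta\varepsilon/16$ infinitely often. This contradicts convergence.

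The eligible terms thus have a finite sum a.s., for every $\varepsilon$. This implies the hypothesis of Lemma 2. Its conclusion shows that the terms with $n\notin\mathcal N$ also have a finite sum. ∎

*Proof of Theorem 1(d).* A deleted term is at most $m_n^{-1}\exp\{-\varepsilon m_n/(8\log^*m_n)\}$. Under (2.3), this is at most $n^{-2}$ for large $n$. The bound is immediate if $m_n\ge n^2$, and otherwise it follows from $\log^*m_n\le\log^*n+1$. Now apply (b) and (c). ∎

*Proof of the Corollary.* Part (i) follows from (5.4) and Theorem 1(b).

For (ii), suppose that the algorithm converges. Put $m'_n=M_l$ for $n_{l-1}<n\le n_l$, with $n_0=0$. This schedule dominates $m_n$ and satisfies (2.3). It also satisfies Condition (S): its terms with $\tau_\varepsilon(Z_n)\ge8\log^*m'_n$ are summable by Theorem 1(c) for $m_n$, and the others are summable by the preceding proof. Hence $\sum w_n(Z_n)<\infty$ a.s., where

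$$w_n=(m'_n)^{-1}e^{-cm'_n/\tau_\varepsilon}1\{\tau_\varepsilon\le m'_n\}.$$

On the other hand, (2.5) gives $\sum\pi(w_n)=\infty$. For each $N$, choose $N'$ so that $W_N=\sum_{n=N}^{N'}w_n(Z_n)$ has mean between 1 and 2.

Suppose that $N\le n\le N'$ and $w_n(z)>0$, and condition on $Z_n=z$. The terms with indices $n,\dots,n+m'_n$ sum to at most 2. By (2.1), the probability of any event concerning the later terms is within $\frac14$ of its stationary value. Markov's inequality then gives

$$\Pr\Big\{\sum_{i=n}^{N'}w_i(Z_i)>10\ \Big|\ Z_n=z\Big\}\le\tfrac14+\tfrac28=\tfrac12.$$

Stopping when the partial sum first exceeds $10k$ shows that $\Pr\{W_N>10(k+1)\}\le\frac12\Pr(W_N>10k)$. The $W_N$ are therefore uniformly integrable. They tend to 0 a.s., which contradicts $EW_N\ge1$. ∎

*Remark 1.* One narrow range is not completely decided. If $m_n/\log n\to\infty$ but (2.3) fails, the sufficient condition in Theorem 1(b) and the necessary condition in Theorem 1(c) differ by the deleted terms, and we do not claim that they are equivalent. The results for the examples and Theorems 2 and 3 do not require (2.3).

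*Remark 2.* In the normal example, the algorithm fails for $m_n\sim\log n\,(\log\log n)^{1/2}$. For this schedule, a bound $\Pr(\|g_n-g_*\|>x)\le C_xe^{-c_xm_n}$ with $c_x>0$ cannot hold for all $n$ and all $x>0$. The exponential concentration available under uniform mixing thus breaks down even for a Gaussian autoregression.

*Remark 3.* Suppose that $g_n$ is formed from the $n$th states of $m_n$ independent chains, all started from $g_0$. Hoeffding's inequality and Lemma 1 then give convergence for every model as soon as $m_n/\log n\to\infty$. All growth beyond $\log n$ in our results is therefore the price of selecting mixture components with replacement.

## 6. PRACTICAL CHOICE OF THE SCHEDULE

By Theorem 1(a), any schedule gives an accurate answer with high probability at a sufficiently late iteration chosen in advance. A slow schedule fails through rare departures that never stop recurring. The distinction matters when the stopping point is chosen by inspecting the output, because almost sure convergence covers all sufficiently late iterations at once.

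When nothing is known about mixing, Theorem 3 gives a simple rule: double $m$ after a number of iterations at most proportional to its current value. Once geometric ergodicity has been verified, any growth faster than $(\log n)^2$ is enough. These statements are asymptotic, and they do not cover sample sizes chosen from the output during the run.
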